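# Bias and variance of the Bayesian-mean decoder over the whole stimulus range

Claude

*Autonomous unpublished manuscript*

## Abstract

In encoding-decoding models of perception, the bias and the variance of the Bayesian mean are usually computed from two formulas that involve only the prior and the Fisher information. These formulas hold at a fixed stimulus where the prior is smooth. For rare stimuli they break down, and can give the bias the wrong sign. We prove approximations that hold uniformly over stimuli, for encodings made of $n$ independent signals with general regular distributions. Our main bound also covers priors with jumps, with atoms, or without a density. Its error on the bias is, up to a constant, the smallest that a formula based on the prior and the Fisher information can achieve. We deduce the range of validity of the usual formulas and of Wei and Stocker's law, and we obtain the curve that replaces them in the tails of the prior. When an efficient code produces 'anti-Bayesian' biases, we show that at small noise the bias reverses exactly once in each tail, and we locate the reversal.

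## 1 Introduction

Many theories of perception assume that a stimulus $x$, drawn from a prior $\pi$, is represented by noisy signals and then estimated by Bayesian inference. When the representation is adapted to the prior, such theories predict biases toward probable stimuli in some conditions and away from them in others [1, 2, 3]. For an encoding by $n$ independent signals with total Fisher information $I(x)$, Prat-Carrabin and Woodford [4] approximate the bias and the variance of the Bayesian mean by

$$b(x)=\frac1{I(x)}\left[\frac{\pi'(x)}{\pi(x)}-\frac{I'(x)}{I(x)}\right],\qquad v(x)=\frac1{I(x)},\tag{1}$$

with errors $O(n^{-3/2})$ at each fixed $x$.

They also point out that Eq. (1) cannot be accurate everywhere. For several efficient codes it predicts repulsion from the mode at every stimulus, which they show to be impossible. In their simulations, run with Gaussian noise, the bias changes sign in the tails. Later expansions of the bias for general signals still concern a fixed interior point and a smooth prior [5, 6, 7]. Hahn and Wei [8] describe the edge of a bounded stimulus range, but assume Gaussian noise.

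Here we treat general signals and all stimuli together. We first show that the bias and the variance are close to those of a Gaussian channel with the same Fisher information, with an optimal error bound for the bias. We then determine where Eq. (1) is valid. Finally, we turn to efficient codes and establish the existence, uniqueness and position of the reversal. The proofs are in the Supplementary Materials.

## 2 Bias and variance of the Bayesian mean at every stimulus

### 2.1 Encoding

A continuous, strictly increasing transducer $\mu$, with inverse $g$, maps the stimulus to an input $\theta=\mu(x)$. Its range is a closed interval $\Theta$ of length at least one, possibly without the endpoints. The input elicits independent signals $r=(r_1,\dots,r_n)$ with positive densities $f_i(r_i|\theta)$. The signals may be discrete or vector-valued. Let $L_i(\theta)=\ln f_i(r_i|\theta)$ and $L=\sum_iL_i$. We assume the following for all $i$, all $\theta\in\Theta$ and all $q\ge1$.

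- **(E1)** $L_i$ is $C^5$, and $M_i=\max_{1\le j\le5}\sup_{u\in\Theta,\,|u-\theta|\le1}|L_i^{(j)}(u)|$ satisfies $\mathbb E_\theta M_i^q\le C_q$.
- **(E2)** $\mathbb E_\theta L'(\theta)^2=\nu^{-2}$, where $\nu$ does not depend on $\theta$ and $n\nu^2\le C_0$.
- **(E3)** Some estimator $T(r)$ satisfies $P_\theta(|T-\theta|>\nu^{9/10})\le C_q\nu^q$.

Thus $\nu\asymp n^{-1/2}$ and $I=(\mu'/\nu)^2$. Constant information in (E2) amounts to choosing the coordinate $\mu=\nu\int\sqrt I$. Condition (E1) holds, for instance, for Poisson neurons whose tuning curves are bounded in $C^5$ and bounded away from zero. Condition (E3) excludes ambiguous codes; Section D gives a criterion for it.

Let $\hat x=\mathbb E[x|r]$, and let $b^*(x)$ and $v^*(x)$ be its true bias and variance. With $\varphi$ the standard normal density and $Z\sim N(0,1)$, our approximations are

$$B(x)=\mathbb E\,\xi(\theta+\nu Z)-x,\qquad V(x)=\operatorname{Var}\xi(\theta+\nu Z),\qquad \xi(y)=\frac{\int\tilde x\,\varphi\big(\frac{y-\mu(\tilde x)}\nu\big)\pi(d\tilde x)}{\int\varphi\big(\frac{y-\mu(\tilde x)}\nu\big)\pi(d\tilde x)}.\tag{2}$$

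They are the bias and the variance in the channel $N(\theta,\nu^2)$, and they depend only on $\pi$ and $I$.

### 2.2 General priors

Fix $x$, a center $x_c$ and a scale $\sigma>0$. Label the stimulus $g(\theta+\nu h)$ by $h$, and set

$$G(h)=\frac{g(\theta+\nu h)-x_c}{\sigma}.$$

Let $\bar\lambda$ be a positive multiple of the prior law of $h$. Let $\lambda$ be its restriction to the window $D=\{h:|h|\le H,\ \theta+\nu h\in\Theta\}$, where $H=2\nu^{-1/10}$. We call the prior *tame* at $x$, with constants $A\ge1$ and $p>2$, if for all $R\ge1$:

- **(P1)** $\lambda[-1/R,1/R]\ge(AR^A)^{-1}$ and $\lambda[-R,R]\le AR^A$.
- **(P2)** $\int_U|G|\,d\lambda\le AR^A\lambda(U)$ for every interval $U\subset D\cap[-R,R]$ of length at least $1/R$.
- **(P3)** $\int(1+|G|^p)\,d\bar\lambda\le A\nu^{-A}$.

No smoothness is required. If $\Theta=[0,1]$ and $g$ is Lipschitz, then *every* prior is tame, with $\sigma=\nu\operatorname{Lip}(g)$, outside a set of stimuli of probability at most $96/A$ (Section D).

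Smoothness improves the error. We call a tame prior *$\delta$-flat* if there are $|a_1|,|d_1|\le A\delta$ such that the measures

$$\lambda-(1+a_1h)\,dh\qquad\text{and}\qquad G\lambda-(h+d_1h^2)\,dh$$

have total variation at most $A\delta^2R^A$ on $[-R,R]$, for all $R\ge1$. After enlarging $A$, every tame prior is $1$-flat.

**Theorem 1.** *Assume (E1)–(E3). Let the prior be tame and $\delta$-flat at $x$, with $\nu\le\delta\le1$. Then, for $n\ge n_0$,*

$$|b^*(x)-B(x)|\le C\sigma\nu\delta^2,\qquad |v^*(x)-V(x)|\le C\sigma^2\nu\delta.\tag{3}$$

*The constants $C$ and $n_0$ depend only on $A$, $p$ and the constants in (E1)–(E3).*

*The first bound is optimal. There are a channel and constants $A,\delta_0$ such that, for all large $n$ and every $\delta\in[\nu,\delta_0]$, some tame and $\delta$-flat prior gives $|b^*-B|\ge\frac12\sigma\nu\delta^2$.*

The stimulus, the prior and the transducer may all depend on $n$. Since $B$ is itself the exact bias of an encoding with the same $\pi$ and $I$, no formula in $\pi$ and $I$ can improve the order of the first bound.

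We sketch the derivation. The Laplace method expands both the likelihood and the prior. We expand only the non-Gaussian part of the likelihood, which gives corrections of orders $\nu$ and $\nu^2$. To measure their size, we compare the prior with a flat one. Each term that could exceed the bound then either cancels by an identity between derivatives of the likelihood, or is an odd function of an almost Gaussian vector.

### 2.3 Range of validity of the usual approximations

Now let the capacity be finite, $\Theta=[0,1]$, and fix $\pi$ and $\mu$. Let $w=(\pi\circ g)\,g'$ be the prior density of $\theta$. We call the pair $(\pi,\mu)$ *regular* if the following conditions hold.

1. The prior has a finite moment of some order $p>2$.
2. The functions $\ln w$ and $\ln g'$ are $C^4$ on $(0,1)$, with $j$-th derivatives $O(\min(\theta,1-\theta)^{-j})$ for $1\le j\le4$.
3. For some $\alpha>0$ and $k\in\mathbb R$,

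$$\frac{\theta w'(\theta)}{w(\theta)}\to\alpha-1,\qquad\frac{\theta g''(\theta)}{g'(\theta)}\to k-1\qquad(\theta\to0),\tag{4}$$

and the mirror-image condition holds at $\theta=1$, possibly with other exponents.

The relevant quantity is the number of discrimination thresholds between $x$ and the nearer end of the stimulus range,

$$t(x)=\min\Big(\int_{\tilde x<x}\sqrt{I},\ \int_{\tilde x>x}\sqrt I\Big)=\frac{\min(\theta,1-\theta)}\nu.$$

Let $\sigma(x)=I(x)^{-1/2}$ where $t\ge1$. Where $t<1$, give $\sigma$ its value at the point $t=1$ on the same side.

**Theorem 2.** *Assume (E1)–(E3), and let $(\pi,\mu)$ be regular. There is a constant $C$ such that, for all large $n$ and all stimuli,*

$$|b^*-B|\le\frac{C\nu\sigma}{(1+t)^2},\qquad|v^*-V|\le\frac{C\nu\sigma^2}{1+t}.\tag{5}$$

*Wherever $t\ge1$,*

$$|b^*-b|\le\frac{C\sigma}{t^3},\qquad|v^*-v|\le\frac{C\sigma^2}{t^2},\qquad\Big|\frac{dv^*}{dx}-\frac{dv}{dx}\Big|\le\frac{C\sigma}{t^3}.\tag{6}$$

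The natural size of $b$ is $\sigma/t$. Equation (1) is therefore accurate whenever $t$ is large, however slowly $t$ grows with $n$.

At a fixed stimulus, $t\asymp\sqrt n$, and all three errors in Eq. (6) are $O(n^{-2})$. This pointwise conclusion also holds for unbounded $\Theta$. It needs only the moment condition, and that $w$ and $g'$ be positive and $C^4$ around $\theta$.

## 3 Efficient coding

Under a bound on $\int\sqrt I$, the objectives considered in Ref. [4] lead to $I\propto\pi^\gamma$. The exponent is $2/3$ for the squared error, $1$ for the mean discrimination threshold, and $4/3$ for discrimination with proportional rewards. It is $2$ for discrimination with constant rewards and for the mutual information. For these codes Eq. (1) gives $b=\frac{\gamma-1}\gamma v'$, a form of Wei and Stocker's law [2]. Theorem 2 turns this relation between approximations into one between the true quantities:

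$$\Big|b^*-\frac{\gamma-1}{\gamma}\frac{dv^*}{dx}\Big|\le\frac{C\sigma}{t^3}\qquad(t\ge1).$$

It remains to study stimuli with bounded $t$. We consider the lower tail; the upper one follows by reflection. Let $\zeta=\lim_{\theta\to0}\theta(\ln\pi\circ g)'(\theta)$, and assume $\zeta>0$, so that the prior density decays in this tail. Since $g'\propto(\pi\circ g)^{-\gamma/2}$,

$$k=1-\frac{\gamma\zeta}2,\qquad\alpha=k+\zeta,\qquad\kappa:=\alpha+k=2+(1-\gamma)\zeta.\tag{7}$$

**Table 1: Tails that are regular under efficient coding.** In the last three rows, $w$ and $g'$ are exact powers of $\theta$. The Gaussian case is checked in Section D.

| Lower tail of the prior | $k$ | $\alpha$ |
|---|---|---|
| $\pi\propto e^{-x^2/2}$ | $0$ | $2/\gamma$ |
| $\pi\propto e^{x}$ | $0$ | $2/\gamma$ |
| $\pi\propto(-x)^{-s}$, $s>\max(3,2/\gamma)$ | $-2/(s\gamma-2)$ | $2(s-1)/(s\gamma-2)$ |
| $\pi\propto(x-x_{\min})^s$, $s>0$ | $2/(s\gamma+2)$ | $2(s+1)/(s\gamma+2)$ |

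## 4 Behavior of the Bayesian mean in the tails of the prior

Let $G_k(u)=(u^k-1)/k$, with $G_0=\ln$, and define

$$m(y)=\frac{\int_0^\infty G_k(u)\,u^{\alpha-1}\varphi(u-y)\,du}{\int_0^\infty u^{\alpha-1}\varphi(u-y)\,du},\qquad\beta(t)=\mathbb E\,m(t+Z)-G_k(t).$$

Let $\sigma_\nu=\nu g'(\nu)$. In the lower tail, a positive bias points toward more probable stimuli.

**Theorem 3.** *Assume (E1)–(E3). Let $(\pi,\mu)$ be regular, with $I\propto\pi^\gamma$ and $\zeta>0$. Fix $x_0$ such that $\pi'>0$ at all stimuli $x\le x_0$.*

*(a) As $n\to\infty$, locally uniformly in $t>0$,*

$$\frac{b^*(g(\nu t))}{\sigma_\nu}\to\beta(t),\qquad\frac{v^*(g(\nu t))}{\sigma_\nu^2}\to\operatorname{Var}m(t+Z).$$

*(b) If $\gamma>1$, then $\beta$ has a unique zero $t_*$. For all large $n$, the true bias has exactly one zero $x_n$ in $\{x\le x_0\}$. It is positive below $x_n$ and negative on $(x_n,x_0]$, and $t(x_n)\to t_*$.*

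*(c) If $\gamma<1$, then for all large $n$ the true bias is positive at every $x\le x_0$. The same holds for $\gamma=1$ if $x_0$ is fixed far enough in the tail.*

The distributions of the signals do not appear in these limits. In particular, $t_*$ depends only on $\gamma$ and $\zeta$. For $\gamma=1$, where Eq. (1) gives a bias of zero, the theorem determines the direction of the remaining bias.

## 5 The case of a Gaussian prior

The simulations of Ref. [4] use a standard normal prior. Then $g=\sqrt{2/\gamma}\,\Phi^{-1}$, where $\Phi$ is the normal distribution function. For $\gamma>1$, Theorem 3 places the two reversals at

$$\pm\sqrt{2/\gamma}\;\Phi^{-1}\big(\nu t_*(1+o(1))\big),$$

at a distance from the mode asymptotic to $\sqrt{2\ln n/\gamma}$. By Eq. (6), any other zero of the bias lies within $O(1/n)$ of the mode. The anti-Bayesian region thus widens only slowly as the noise decreases.

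The scale of the bias in the tails is $\sigma_\nu\sim(\gamma\ln(1/\nu))^{-1/2}$. At any fixed $t>t_*$, the anti-Bayesian bias is therefore of order $1/\sqrt{\ln n}$, whereas at a fixed stimulus it is of order $1/n$. The reversals, and the attraction toward the mode when $\gamma=1$, agree with the numerical observations of Ref. [4].

## 6 Discussion

The first-order bias of the posterior mean goes back to Hartigan [9]; see also Bester and Hansen [10]. Miyata and Yanagimoto [5], Sakai, Matsuda and Kubokawa [6], and Yano [7] treat multiparameter models, with an error $o(1/n)$ in the standard scaling, at a fixed interior point and for a smooth prior. The pointwise order $n^{-2}$ is what classical higher-order asymptotics would suggest. Our contribution is the uniform and sharp bound of Theorem 1, its validity for rough priors, and its consequences in Theorems 2 and 3.

The closest work on perception is that of Hahn and Wei [8], developed further in Ref. [11]. Under Gaussian sensory noise, they identify a regression away from the edges of a bounded stimulus range, and they allow a family of loss functions. Theorem 3 concerns a related effect. Finite capacity creates an edge in the input range even when the stimulus is unbounded, and $w$ and $g$ are typically singular there.

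Comparison with a Gaussian experiment, and localization by tests, are classical ideas [12, 13]. Recent versions include comparison theorems in high dimension [14] and a prior-averaged approximation of the posterior mean by a truncated Gaussian mean [15]. The tilted, truncated normal law that defines $m$ is the boundary limit of the posterior found by Bochkina and Green [16]. To our knowledge, these works give neither the bound (3) nor the sign structure of Theorem 3. Our sign analysis borrows the use of Riccati equations for parabolic cylinder functions from Segura [17], and the variation-diminishing argument from Karlin [18].

Our results are limited to scalar stimuli, independent signals, and channels that stay regular up to the ends of their input range. We have not computed the constants, so the theorems do not say how small the noise must be in a given experiment.

## References

[1] X.-X. Wei and A. A. Stocker. A Bayesian observer model constrained by efficient coding can explain 'anti-Bayesian' percepts. *Nature Neuroscience*, 18, 2015.

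[2] X.-X. Wei and A. A. Stocker. Lawful relation between perceptual bias and discriminability. *PNAS*, 114, 2017.

[3] M. Morais and J. W. Pillow. Power-law efficient neural codes provide general link between perceptual bias and discriminability. *NeurIPS*, 2018.

[4] A. Prat-Carrabin and M. Woodford. Bias and variance of the Bayesian-mean decoder. *NeurIPS*, 2021.

[5] Y. Miyata and T. Yanagimoto. Priors for reducing asymptotic bias of the posterior mean. arXiv:2409.19673.

[6] M. Sakai, T. Matsuda and T. Kubokawa. Priors for second-order unbiased Bayes estimators. arXiv:2412.19187.

[7] S. Yano. Invariant measures as estimators: second-order stochastic expansions and bias reduction. arXiv:2609.39355.

[8] M. Hahn and X.-X. Wei. A unifying theory explains seemingly contradictory biases in perceptual estimation. *Nature Neuroscience*, 27, 2024.

[9] J. A. Hartigan. The asymptotically unbiased prior distribution. *Annals of Mathematical Statistics*, 36, 1965.

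[10] C. A. Bester and C. Hansen. Bias reduction for Bayesian and frequentist estimators. Working paper, 2005.

[11] The Bayesian origin of the probability weighting function in human representation of probabilities. arXiv:2510.04698.

[12] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[13] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[14] W. Zou and G. Reeves. Gaussian comparison theorems for high-dimensional posterior inference. arXiv:2609.15791.

[15] Neural estimation with deep sets: sample-size transfer and statistical efficiency. arXiv:2612.21119.

[16] N. A. Bochkina and P. J. Green. The Bernstein–von Mises theorem and nonregular models. *Annals of Statistics*, 42, 2014.

[17] J. Segura. Uniform (very) sharp bounds for ratios of parabolic cylinder functions. arXiv:2010.11118.

[18] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

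---

# Supplementary Materials

Throughout, $n$ is large and $C$ may change from line to line. A quantity is *negligible* if it is $O(\nu^q)$ for every $q$. For a function $F(z)$, we write $F=\mathcal O(\epsilon)$ if $F$ and its derivatives of order at most three are bounded by $C\epsilon(1+|z|)^C$. All polynomials have bounded degree.

## A Uniform approximations

### A.1 Derivatives of the log-likelihood

Suppose that $\phi(r,u)$ is $C^1$ in $u$, and that the $L^q(P_u)$ norms of $\phi$ and $\partial_u\phi$ are locally bounded for some $q>1$. Then

$$\frac{d}{du}\mathbb E_u\phi=\mathbb E_u[\partial_u\phi+\phi L'(u)].\tag{8}$$

Indeed, Fubini's theorem gives the integrated identity, and the right side is continuous by Scheffé's lemma and uniform integrability.

At the true input $\theta$, set

$$X_j=\nu(L^{(j)}-\mathbb EL^{(j)}),\qquad c_j=\nu^2\,\mathbb EL^{(j)},\qquad K=1+\sum_{j=1}^4|X_j|+\frac1n\sum_iM_i.$$

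Write $S=X_1$ and $X=(X_1,X_2,X_3)$. The $c_j$ are bounded. By the Marcinkiewicz–Zygmund and Minkowski inequalities, $K$ has bounded moments of all orders. Applying Eq. (8) to $1$, $L'$, $L''$ and $L'^2$, and using (E2), gives

$$c_1=0,\qquad c_2=-1,\qquad\mathbb E X_1X_2=-c_3,\qquad\mathbb ES^3=2\nu c_3.\tag{9}$$

Let $\mathbf Z$ be a centered Gaussian vector with the covariance of $X$. Its first coordinate is $Z\sim N(0,1)$.

**Lemma 1.** *If $F=\mathcal O(\epsilon)$, then $\mathbb EF(X)-\mathbb EF(\mathbf Z)=O(\nu\epsilon)$. If $F$ is an even polynomial with coefficients $O(\epsilon)$, the difference is $O(\nu^2\epsilon)$.*

*Proof.* The vector $X$ is a sum of $n$ independent centered vectors whose $L^q$ norms are $O(\nu)$. Following Lindeberg, replace them one at a time by Gaussian vectors with the same covariance. All intermediate sums have bounded moments. A second-order Taylor expansion shows that each replacement costs $O(\epsilon\nu^3)$, and $n\nu^3=O(\nu)$.

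For the second claim, expand moments in cumulants. A cumulant of $X$ of order $j\ge2$ is $O(\nu^{j-2})$. Consider a partition of an even number of indices that has no singleton and is not a pairing. It contains a block of size at least four or two blocks of size three, so it contributes $O(\nu^2)$. ∎

### A.2 Moments of the posterior in the Gaussian channel

Define

$$N_\phi(s)=\int\phi(h)\varphi(h-s)\,\lambda(dh),\qquad\langle\phi\rangle_s=N_\phi(s)/N_1(s).$$

**Lemma 2.** *Under (P1) and (P2), $\langle(1+|G|)|h|^j\rangle_s\le C(1+|s|)^C$ for each $j\ge0$. Hence $\langle h^j\rangle$ and $\langle Gh^j\rangle$ are $\mathcal O(1)$.*

*Proof.* Let $R=4(1+|s|)$, and use the weight $e^{sh-h^2/2}$. Its integral is at least $e^{-1}\lambda[-1/R,1/R]\ge(eAR^A)^{-1}$.

For $|h|>R$ the weight is at most $e^{-h^2/4}$. By (P1) and (P2), $\int(1+|G|)|h|^je^{-h^2/4}d\lambda\le C$, so this region contributes at most $CR^A$.

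Divide $D\cap[-R,R]$ into intervals with lengths between $1/R$ and $2/R$. On each of them the exponent varies by at most $3$. By (P2), together they contribute at most $R^j(1+e^3AR^A)$.

The bounds on derivatives follow from $\partial_s\langle\phi\rangle=\langle\phi h\rangle-\langle\phi\rangle\langle h\rangle$. ∎

### A.3 Expansion of the Bayesian mean

Let $\Psi=(\hat x-x_c)/\sigma$. For $z\in\mathbb R^3$, put

$$R_1=\frac{z_2h^2}2+\frac{c_3h^3}6,\qquad R_2=\frac{z_3h^3}6+\frac{c_4h^4}{24}.$$

With joint cumulants taken under $\langle\cdot\rangle_{z_1}$, define

$$\Psi_0=\langle G\rangle_{z_1},\qquad\Psi_1=\operatorname{cum}(G,R_1),\qquad\Psi_2=\operatorname{cum}(G,R_2)+\tfrac12\operatorname{cum}(G,R_1,R_1).$$

These functions are $\mathcal O(1)$ by Lemma 2.

**Lemma 3.** *For a tame prior and $2<q<p$,*

$$\|\Psi-\Psi_0(S)-\nu\Psi_1(X)-\nu^2\Psi_2(X)\|_q\le C\nu^3.$$

*Proof.* Let $\ell(h)=L(\theta+\nu h)-L(\theta)$ and $\mathcal Z=\int e^\ell d\bar\lambda$.

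*A crude bound.* Let $\Lambda=1+\sum_iM_i$. Then $|\ell|\le1$ for $|h|\le1/\Lambda$, so (P1) gives $\mathcal Z^{-1}\le eA\Lambda^A$. Each moment of $\mathcal Z^{-1}$ is thus bounded by a power of $1/\nu$. Let

$$Y=\Big(\mathcal Z^{-1}\int|G|^pe^\ell d\bar\lambda\Big)^{1/p}\ge|\Psi|.$$

Since $\mathbb Ee^{\ell(h)}=1$, (P3) and Hölder's inequality give $\|Y\|_{q'}\le C\nu^{-C}$ for each $q'<p$.

*Localization.* Let $\varepsilon$ be the posterior probability of $\{|h|>H\}$, and let $\mathcal E=\{|T-\theta|\le\nu^{9/10}\}$. By (E3), $P_\theta(\mathcal E^c)$ and $\sup_{|h|>H}P_{\theta+\nu h}(\mathcal E)$ are negligible. By (P3), the variable $\mathcal N=\mathbf 1_{\mathcal E}\int_{|h|>H}e^\ell d\bar\lambda$ then has a negligible mean. We have

$$\varepsilon\le\mathbf 1_{\mathcal E^c}+(\mathcal N/\mathcal Z)^{1/2}.$$

By the Cauchy–Schwarz inequality $\mathbb E\varepsilon$ is negligible, and so is every $L^{q'}$ norm of $\varepsilon\le1$.

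Let $\Psi_D$ be the posterior mean of $G$ under the restricted prior $\lambda$. Hölder's inequality under the posterior gives

$$|\Psi-\Psi_D|\le\varepsilon|\Psi_D|+Y\varepsilon^{1-1/p}.\tag{10}$$

*Expansion.* On $D$, Taylor's theorem and Eq. (9) give $\ell=Sh-h^2/2+\mathcal R$, where

$$\mathcal R=\nu R_1+\nu^2R_2+O\big(\nu^3K(1+|h|)^5\big)\tag{11}$$

and $R_1,R_2$ are evaluated at $z=X$. The event $\{K>\nu^{-1/4}\}$ has negligible probability. Its contribution to the norm in the lemma is negligible, by the bounds on $Y$ and on the $\Psi_l$.

On the complementary event, $|\mathcal R|\le C\nu KH^5\le1$ throughout $D$. For $0\le u\le1$, the measure proportional to $e^{u\mathcal R}$ times $\langle\cdot\rangle_S$ therefore has a density at most $e^2$ relative to $\langle\cdot\rangle_S$. In particular $|\Psi_D|\le CK^C$, and the right side of Eq. (10) is negligible in $L^q$ on this event.

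The function $u\mapsto\langle Ge^{u\mathcal R}\rangle_S/\langle e^{u\mathcal R}\rangle_S$ equals $\Psi_D$ at $u=1$. Its third derivative is $\operatorname{cum}(G,\mathcal R,\mathcal R,\mathcal R)$ under the tilted measure, which is $O(\nu^3K^C)$ by Lemma 2. Thus

$$\Psi_D=\langle G\rangle_S+\operatorname{cum}(G,\mathcal R)+\tfrac12\operatorname{cum}(G,\mathcal R,\mathcal R)+O(\nu^3K^C).$$

Substituting Eq. (11) completes the proof. ∎

### A.4 Bias and variance of the Bayesian mean

**Lemma 4.** *Under the assumptions of Theorem 1, for $i\in\{0,1\}$ and $j\in\{1,2\}$,*

$$\mathbb E[S^i\Psi^j]-\mathbb E[Z^i\Psi_0(Z)^j]=\begin{cases}O(\nu\delta^2)&\text{if }i+j\text{ is odd},\\O(\nu\delta)&\text{if }i+j\text{ is even}.\end{cases}$$

*Proof.* Say that $F$ has *type* $\pm1$ if $F=P+Q+\mathcal O(\delta^2)$, where $P$ and $Q$ are polynomials with coefficients $O(1)$ and $O(\delta)$ respectively, and

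$$P(-z)=\pm P(z),\qquad Q(-z)=\mp Q(z).$$

We call $P$ the leading part. Under products, types multiply and so do leading parts.

Let $e_l(s)=\mathbb E(s+Z)^l$, a polynomial of parity $(-1)^l$. Flatness gives

$$N_{h^l}=e_l+a_1e_{l+1}+\mathcal O(\delta^2),\qquad N_{Gh^l}=e_{l+1}+d_1e_{l+2}+\mathcal O(\delta^2).$$

To avoid dividing by $N_1$, which can be small, we use the exact identity

$$\langle\phi\rangle=N_\phi\sum_{l=0}^{J-1}(1-N_1)^l+(1-N_1)^J\langle\phi\rangle.\tag{12}$$

Take $J=2$. By Lemma 2 the last term is $\mathcal O(\delta^2)$. Hence $\langle h^l\rangle$ has type $(-1)^l$ and leading part $e_l$, while $\langle Gh^l\rangle$ has type $(-1)^{l+1}$ and leading part $e_{l+1}$.

Under $(z,h)\mapsto(-z,-h)$, $R_1$ is odd and $R_2$ is even. So $\Psi_l$ has type $(-1)^{l+1}$. The leading part of $\Psi_0$ is $z_1$, and that of $\Psi_1$ is

$$P_1=z_1z_2+\tfrac12c_3(z_1^2+1).$$

By Lemma 3 and Hölder's inequality,

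$$\mathbb E[S^i\Psi^j]=\mathbb E[(F_0+\nu F_1+\nu^2F_2)(X)]+O(\nu^3).$$

Here $F_0=z_1^i\Psi_0^j$, each $F_l$ has type $(-1)^{i+j+l}$, and $F_1$ has leading part $jz_1^{i+j-1}P_1$. We now apply Lemma 1, using $\nu\le\delta$.

If $i+j$ is even, then $\mathbb EF_0(X)-\mathbb EF_0(\mathbf Z)=O(\nu\delta)$, $\mathbb EF_1(X)=O(\delta)$ and $\mathbb EF_2(X)=O(1)$. This gives the claim.

If $i+j$ is odd, then

$$\begin{aligned}\mathbb EF_0(X)-\mathbb EF_0(\mathbf Z)&=\mathbb ES^{i+j}+O(\nu^2\delta+\nu\delta^2),\\ \mathbb EF_1(X)&=j\,\mathbb E[Z^{i+j-1}P_1(\mathbf Z)]+O(\nu^2+\nu\delta+\delta^2),\\ \mathbb EF_2(X)&=O(\nu+\delta).\end{aligned}$$

It remains to evaluate $\mathbb ES^{i+j}+\nu j\,\mathbb E[Z^{i+j-1}P_1(\mathbf Z)]$ with Eq. (9). For $(i,j)=(0,1)$ it is $\nu(-c_3+c_3)=0$. For $(i,j)=(1,2)$ it is $2\nu c_3+2\nu(-3c_3+2c_3)=0$. ∎

The channel $N(\theta,\nu^2)$ is equivalent to $n$ independent signals $N(\theta,n\nu^2)$, which satisfy (E1)–(E3) and have the same $\Psi_0$. Applying Lemma 4 with $i=0$ to both channels proves Eq. (3). Optimality is proved in Section E.

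## B Range of validity of the usual approximations

### B.1 Regular pairs are uniformly tame

First, $\kappa=\alpha+k>0$. This is clear if $k\ge0$. If $k<0$, the moment condition forces $\alpha+pk\ge0$.

By symmetry, let $\theta\le1/2$, so that the inputs in the window are at most $3/4$. For $u,u'\in(0,3/4]$, the ratios $w(u)/w(u')$ and $g'(u)/g'(u')$ are at most $\max(u/u',u'/u)^C$. Since $\alpha,\kappa>0$, Eq. (4) also gives

$$\int_0^uw\le Cuw(u),\qquad\int_0^u\big(g(u)-g\big)w=\int_0^ug'(s)\Big(\int_0^sw\Big)ds\le Cu^2g'(u)w(u).\tag{13}$$

Let $\tau=\max(t,1)$, and choose

$$x_c=g(\nu\tau),\qquad\sigma=\nu g'(\nu\tau),\qquad\bar\lambda(dh)=\frac{w(\theta+\nu h)}{w(\nu\tau)}\,dh.$$

On the set $E_R=\{h\in D:|h|\le R,\ t+h\ge1/(2R)\}$, the ratio $(t+h)/\tau$ lies in $[1/(4R^2),2R]$. On $E_R$, therefore, the density of $\lambda$, its reciprocal, and $G'$ are at most $CR^C$. So is $|G|$, because $G$ vanishes at $\tau-t\in E_R$. By Eq. (13), the rest of $D\cap[-R,R]$ contributes at most $CR^C$ to $\int(1+|G|)d\lambda$.

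An interval $U$ as in (P2) has at least half its length in $E_R$, so $\lambda(U)\ge(CR^C)^{-1}$. This proves (P1) and (P2). Condition (P3) follows from the moment assumption, since $|x_c|$, $1/\sigma$ and $1/w(\nu\tau)$ are at most $C\nu^{-C}$.

Now let $t\ge1$ and $\delta=1/t\ge\nu$. There are coefficients $a_j,d_j=O(\delta^j)$, with $a_0=d_0=1$, such that

$$\lambda-\sum_{j=0}^3a_jh^j\,dh\qquad\text{and}\qquad G\lambda-\sum_{j=0}^3d_jh^{j+1}\,dh\tag{14}$$

have total variation at most $C\delta^4R^C$ on $[-R,R]$. For $R\le\min(t/2,H)$ this is Taylor's theorem. For larger $R$ we have $R\ge\frac12\delta^{-1/10}$, so $\delta^4R^{40}\ge2^{-40}$, and the bound follows from (P1) and (P2).

The prior is thus $(1/\tau)$-flat at every stimulus, with uniform constants. Theorem 1 gives Eq. (5).

### B.2 Expansion in the Gaussian channel

Let $t\ge1$. Equation (14), together with Eq. (12) for $J=4$, gives $\Psi_0=\sum_{j=0}^3Q_j+\mathcal O(\delta^4)$, where

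$$Q_0=s,\qquad Q_j=d_je_{j+1}-\sum_{l=1}^ja_le_lQ_{j-l}.$$

The polynomial $Q_j$ has parity $(-1)^{j+1}$ and coefficients $O(\delta^j)$. In particular, $Q_1=d_1(s^2+1)-a_1s^2$. Taking Gaussian expectations and applying Lemma 4, we obtain

$$\begin{aligned}\mathbb E\Psi&=2d_1-a_1+\mathbb EQ_3(Z)+O(\delta^4+\nu\delta^2),\\ \operatorname{Var}\Psi&=1+O(\delta^2),\\ \mathbb E[S\Psi^2]-2\,\mathbb E\Psi\,\mathbb E[S\Psi]&=4(d_1-a_1)+O(\delta^3).\end{aligned}\tag{15}$$

The three left sides are $b^*/\sigma$, $v^*/\sigma^2$ and $\sigma^{-1}dv^*/dx$. The last identification uses Eq. (8), which applies because Lemma 3 bounds a moment of $\hat x$ of order above two, locally uniformly in $\theta$.

Since $a_1=\nu w'/w$ and $d_1=a_1+\nu g''/(2g')$,

$$\sigma(2d_1-a_1)=\frac\sigma t\,\theta\,\big(\ln(wg')\big)'=b,\qquad4\sigma(d_1-a_1)=2\nu^2g''=\frac{dv}{dx}.\tag{16}$$

Here we used $wg'\propto\pi/I$ and $v=\nu^2g'^2$. This proves Eq. (6).

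For the pointwise claim after Theorem 2, note that the window of inputs shrinks to $\theta$. Local smoothness then gives (P1), (P2) and Eq. (14) with $\delta=\nu$, and the moment condition gives (P3). The same calculation applies. ∎

We will need $\mathbb EQ_3$ when $\gamma=1$. The recursion gives

$$\mathbb EQ_3=12d_3-6a_3-6a_1d_2-6a_2d_1+8a_1a_2+4a_1^2d_1-3a_1^3.$$

When $\gamma=1$, $wg'$ is constant, so $G'$ is the reciprocal of the density of $\lambda$. It follows that

$$d_1=\frac{a_1}2,\qquad d_2=\frac{2a_2}3-\frac{a_1^2}6,\qquad d_3=\frac{3a_3}4-\frac{a_1a_2}3+\frac{a_1^3}{12}.$$

Hence $\mathbb EQ_3=3a_3-3a_1a_2+a_1^3=\frac12\nu^3(\ln w)'''$. With $\nu=\theta/t$, Eq. (15) becomes

$$b^*=\frac\sigma{t^3}\Big[\tfrac12\theta^3(\ln w)'''(\theta)+O(1/t)+O(\theta)\Big]\qquad(\gamma=1).\tag{17}$$

## C An anti-Bayesian bias reverses exactly once in each tail

### C.1 The limit in the tail

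Fix $\bar t$ and let $0<t\le\bar t$. Choose $x_c=g(\nu)$ and $\sigma=\sigma_\nu$, and normalize $\lambda$ by $w(\nu)$. This changes the choices of Section B.1 by bounded amounts, so the prior remains uniformly tame.

In the variable $u=t+h$, Eq. (4) gives

$$\frac{w(\nu u)}{w(\nu)}\to u^{\alpha-1},\qquad\tilde G_\nu(u):=\frac{g(\nu u)-g(\nu)}{\sigma_\nu}\to G_k(u),$$

the second limit holding in $C^1$ on compact subsets of $(0,\infty)$. For $u\le1$ and any $\epsilon>0$, these two functions are bounded in absolute value by $Cu^{\alpha-1-\epsilon}$ and $Cu^{\min(k,0)-\epsilon}$. For $u\ge1$ in the window they are bounded by $Cu^C$.

As $\alpha,\kappa>0$, dominated convergence gives $\Psi_0(s)\to m(t+s)$ along any sequence $t_n\to t\in[0,\bar t]$. Lemma 2 provides a polynomial bound in $s$. By Lemma 4 with $\delta=1$, uniformly on $(0,\bar t]$,

$$\mathbb E\Psi\to\bar m(t):=\mathbb E\,m(t+Z),\qquad\operatorname{Var}\Psi\to\operatorname{Var}m(t+Z),$$

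$$\frac d{dt}\mathbb E\Psi=\mathbb E[S\Psi]\to\mathbb E[Z\,m(t+Z)]=\bar m'(t).$$

Since $b^*/\sigma_\nu=\mathbb E\Psi-\tilde G_\nu(t)$, this proves Theorem 3(a). The convergence of the bias holds in $C^1$ on compact subsets of $(0,\infty)$.

We record two consequences. The function $m$ is increasing, since $m'$ is a covariance of $u$ with $G_k(u)$. Thus $\bar m(t)\ge\bar m(0)>G_k(0+)$. Choose $t_0>0$ with $G_k(t_0)<\bar m(0)$. Because $\tilde G_\nu$ is increasing, for large $n$,

$$\beta(t)>0\quad\text{and}\quad b^*(g(\nu t))>0\qquad\text{for }0<t\le t_0.\tag{18}$$

Also, passing to the limit in Eqs. (6) and (16) gives

$$t^{-k}\beta(t)=(\kappa-2)\,t^{-2}+O(t^{-4})\qquad(t\ge1).\tag{19}$$

### C.2 Sign of the limit

**Lemma 5.** *If $\kappa\ge2$ and $\alpha\ge1$, then $\beta>0$. If $\kappa<2$, then $\beta$ has exactly one zero $t_*$, and $\beta'(t_*)<0$.*

*Proof.* Let $J_a(y)=\int_0^\infty u^{a-1}e^{uy-u^2/2}du$. Integration by parts gives $J_a''=yJ_a'+aJ_a$. Write $J=J_\alpha$, and let $\rho=J'/J>0$ and $\omega=\rho'>0$ be the posterior mean and variance of $u$.

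We have $Jm=(J_\kappa-J_\alpha)/k$, read as $\partial_\alpha J_\alpha$ when $k=0$. The equation for $J_a$ therefore yields

$$\omega=\alpha+y\rho-\rho^2,\qquad m''+(2\rho-y)m'=1+km.\tag{20}$$

Lemma 2 also applies to the measure $u^{\alpha-1}du$ on the half-line, with $G=G_k$. So $m$, $\rho$ and their derivatives grow at most polynomially.

Set $f=\rho m'-1-km$. Gaussian integration by parts gives $t\,\mathbb E\,m'(y)=\mathbb E[ym'(y)-m''(y)]$ for $y=t+Z$. Combining this with $tG_k'=1+kG_k$ and Eq. (20), we find

$$(t^{-k}\beta)'=2t^{-k-1}\,\mathbb Ef(t+Z).\tag{21}$$

Differentiating $f$ and using Eq. (20) again gives

$$(Jf)'=Jm'\,(2\omega-\kappa).\tag{22}$$

As $y\to-\infty$, $J_a(y)\sim\Gamma(a)|y|^{-a}$, so $\rho\to0$ and $\omega\to0$. Moreover $Jf=\rho\,[(Jm)'-\rho Jm]-J_\kappa\to0$, by dominated convergence. Since $m'>0$, the sign of $f$ is controlled by $\omega$.

*Shape of $\omega$.* From Eq. (20),

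$$\omega'=\rho+(y-2\rho)\omega,\qquad\omega''=2\omega(1-\omega)+(y-2\rho)\omega'.$$

At a point where $\omega=1$, we have $\omega'=y-\rho=(1-\alpha)/\rho$. There are three cases.

- If $\alpha<1$, then $\omega$ stays above $1$ once it has reached it.
- If $\alpha>1$, then $\omega$ cannot reach $1$ from below.
- If $\alpha=1$, reaching $1$ would force $\omega\equiv1$, by uniqueness for the second-order equation. This is impossible.

Thus $\{\omega<1\}$ is an interval $(-\infty,y_1)$, with $y_1=\infty$ if $\alpha\ge1$. On this interval every critical point of $\omega$ is a strict local minimum. As $\omega>0$ and $\omega(-\infty)=0$, a point with $\omega'\le0$ would have a local maximum to its left. Hence $\omega$ is strictly increasing on $(-\infty,y_1)$.

*The case $\kappa\ge2$, $\alpha\ge1$.* Here $2\omega<\kappa$ everywhere, so $f<0$ by Eq. (22). By Eqs. (21) and (19), $t^{-k}\beta$ decreases strictly to zero. Therefore $\beta>0$.

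*The case $\kappa<2$.* Now $2\omega-\kappa$ starts negative and changes sign at most once. By Eq. (22), the same is true of $f$. If $f$ were always negative, we would obtain $\beta>0$ as above, contradicting Eq. (19). So $f$ has the sign of $y-y_0$, for some $y_0$.

The function

$$e^{t^2/2-ty_0}\,\mathbb Ef(t+Z)=\int f(y)\,e^{t(y-y_0)}\varphi(y)\,dy$$

is then strictly increasing in $t$. By Eq. (21), there is $t_1\in[0,\infty]$ such that $(t^{-k}\beta)'$ is negative for $t<t_1$ and positive for $t>t_1$.

By Eqs. (18) and (19), $t^{-k}\beta$ is positive near zero and tends to zero from below at infinity. Hence $0<t_1<\infty$, and $\beta<0$ on $[t_1,\infty)$. There is exactly one zero in $(0,t_1)$, and the derivative there is negative. ∎

### C.3 Sign of the true bias

By Eq. (7), $\gamma>1$ gives $\kappa<2$, while $\gamma\le1$ gives $\kappa\ge2$ and $\alpha>1$. Lemma 5 thus covers every $\gamma$.

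Let $\gamma\ne1$. For $x\le x_0$, the ratio of $t$ to $\theta/\nu$ is bounded above and below, and $\theta(\ln\pi\circ g)'$ is bounded below by a positive constant. So $b$ has the sign of $1-\gamma$, and $|b|\ge\sigma/(Ct)$ for $t\ge1$. By Eq. (6), $b^*$ has the same sign wherever $t\ge\bar t$, for a fixed large $\bar t$.

Let $\gamma=1$. Put $\chi(s)=\theta(\ln w)'(\theta)$, with $\theta=e^s$. As $s\to-\infty$, $\chi$ tends to $\alpha-1$ and $\chi'''$ stays bounded. The Landau–Kolmogorov interpolation inequality then gives $\chi',\chi''\to0$. Hence

$$\theta^3(\ln w)'''=\chi''-3\chi'+2\chi\to2(\alpha-1)>0.$$

By Eq. (17), $b^*>0$ whenever $t\ge\bar t$ and $\theta\le\theta_0$, for suitable fixed $\bar t$ and $\theta_0$.

In all cases, Eq. (18) settles the range $t\le t_0$. On $[t_0,\bar t]$, $b^*/\sigma_\nu$ converges to $\beta$ in $C^1$. If $\beta>0$, then $b^*>0$ there for large $n$. If $\beta$ has a single simple zero, then so does $b^*$, and this zero converges to $t_*$. This proves parts (b) and (c) of Theorem 3. ∎

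## D Conditions on the encoding and on the prior

**A criterion for (E3).** Let $\Theta=[0,1]$, assume (E1) and (E2), and suppose that

$$\prod_i\int\sqrt{f_i(\cdot|u)f_i(\cdot|\theta)}\le e^{-cn(u-\theta)^2}.$$

Let $T$ be a maximum-likelihood estimator. The event $\sum_iM_i>n^2$ has negligible probability. Outside it, $|T-\theta|>\nu^{9/10}$ implies that some multiple $u$ of $n^{-2}$, with $|u-\theta|>\nu^{9/10}$, satisfies $L(u)-L(\theta)\ge-1$. Markov's inequality for $e^{(L(u)-L(\theta))/2}$ and a union bound show that this has probability at most $(n^2+1)e^{1/2-cn\nu^{9/5}}$, which is negligible.

**Every prior is tame at most stimuli.** Let $\Theta=[0,1]$, and let $W$ be the law of $\theta$. Take $x_c=x$, $\sigma=\nu\operatorname{Lip}(g)$, $p=3$, and $\bar\lambda[-1,1]=1$. Then $|G|\le|h|\le1/\nu$, which gives (P2). Put

$$\Delta_R(\theta)=\frac{W[\theta-\nu R,\theta+\nu R]}{W[\theta-\nu/R,\theta+\nu/R]}.$$

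An interval of length $2\nu R$ is covered by at most $3R^2$ intervals of length $\nu/R$. On each of these, the $W$-integral of the reciprocal of the denominator is at most one. Fubini's theorem gives $\int\Delta_R\,dW\le3R^2$.

The sum $\Delta=\sum_{j\ge0}8^{-j}\Delta_{2^j}$ therefore has mean at most $6$, and $\Delta_R\le8R^3\Delta$ for all $R\ge1$. For $A\ge6$, (P1) and (P3) hold wherever $16\Delta\le A$. By Markov's inequality, this fails with probability at most $96/A$.

**The Gaussian prior is regular.** Let $z=\Phi^{-1}(\theta)\le0$ and $\mathcal M=\Phi(z)/\varphi(z)$. Up to additive constants, $\ln g'=z^2/2$ and $\ln w=(1-2/\gamma)z^2/2$. We have $\theta\,\partial_\theta=\mathcal M\,\partial_z$ and $\mathcal M'=1+z\mathcal M$. Each $(\theta\partial_\theta)^j(z^2/2)$, for $j\ge1$, is thus a polynomial in the bounded functions $\mathcal M$ and $z\mathcal M$. Since $z\mathcal M\to-1$, Eq. (4) holds with $k=0$ and $\alpha=2/\gamma$.

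## E The error in the approximation cannot be reduced

Let $\Theta=\mathbb R$ and $\mu(x)=x$, and let the $r_i$ be exponential with mean $e^\theta$. Conditions (E1)–(E3) hold with $\nu=n^{-1/2}$ and $T=\ln\bar r$, where $\bar r$ is the sample mean.

Take $x=x_c=0$ and $\sigma=\nu$, so that $G(h)=h$. Let $\bar\lambda=(1+\delta^2h^2)\,dh$ on $|h|\le1/\nu$. This prior is tame and $\delta$-flat with absolute constants, and $B(0)=0$ by symmetry.

Let $\eta=\sqrt n\,(\ln\bar r-\mathbb E\ln\bar r)$. With $\psi$ the digamma function, its second and third cumulants are

$$s_2=n\psi'(n)=1+o(1),\qquad s_3=n^{3/2}\psi''(n)=-\nu(1+o(1)).$$

Here $S=\sqrt n(\bar r-1)$. Each negative moment of $\bar r$ is bounded for large $n$, so Taylor's theorem gives $\|\eta-S\|_q=O(\nu)$ for every $q$.

The statistic $\ln\bar r$ is sufficient and forms a location family. The normalized likelihood of $h$ is thus the density of $\eta-\eta'$, with $\eta$ held fixed and $\eta'$ an independent copy of $\eta$.

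Removing the truncation $|h|\le1/\nu$ changes $\mathbb E\Psi$ negligibly. Indeed, when $|\eta|\le1/(2\nu)$ it changes the two posterior integrals negligibly, and the untruncated denominator is at least one. The complementary event has negligible probability, and on it both estimates are polynomially bounded in $n$ and $\eta$. Up to a negligible term, therefore,

$$\mathbb E\Psi=\mathbb E\Big[\eta+\delta^2\frac{2s_2\eta-s_3}{1+\delta^2(\eta^2+s_2)}\Big]=-\delta^2s_3\big(1+O(\delta^2)\big)-2s_2\delta^4\,\mathbb EF(\eta),$$

where $F(y)=y(y^2+s_2)/(1+\delta^2(y^2+s_2))$.

The function $F$ is odd and $\mathcal O(1)$. By Lemma 1, $\mathbb EF(\eta)=\mathbb EF(S)+O(\nu)=O(\nu)$. Hence

$$b^*(0)-B(0)=\sigma\nu\delta^2\big(1+o(1)+O(\delta^2)\big),$$

uniformly in $\delta\in[\nu,1]$. Choosing $\delta_0$ small completes the proof of Theorem 1. ∎
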